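# Optimal Goodness of Fit Tests for Noisy Bags of Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The unlabeled pairwise distances of a generic point-set determine its shape. We determine how well they can be used to test whether two noisy point-sets have the same shape. Let $n$ landmarks be drawn independently from a bounded, compactly supported density in $\mathbb R^d$, $d\ge2$, and measured with Gaussian noise of known size $\sigma=n^{-a}$, with $a>1/d$ and $n\to\infty$. For a typical point-set, no test that accepts true matches can have a false match probability below $\exp(-(da-1+o(1))\,n\log n)$. We show that the Kolmogorov-Smirnov statistic of the distances, with a corrected threshold, attains this exponent for $1<a\le2$. For $1/2<a<1$ and smooth densities, the best it achieves is $\exp(-n^{2a-1+o(1)})$. Grouping the distances by endpoint restores the optimal exponent for all $a>\max(1/d,1/3)$ when the density is Lipschitz.

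***Index Terms***— Object recognition, bag of distances, Kolmogorov-Smirnov test, Gaussian mixture, error exponent.

## 1. INTRODUCTION

To retrieve an object from a database, one compares its measured landmarks with those of many other objects. The chance of accepting an unrelated object must therefore be very small. Comparing *bags of distances*, i.e. multisets of pairwise distances, is attractive because the points need not be labeled or aligned [4]. Boutin and Kemper [2] showed that the bag determines a generic point-set. Boutin and Comer [1], and later Boutin, King and Walther [3], treated the corresponding question for Gaussian mixtures.

The problem left open in [1] is statistical. We see one sample from each component of two mixtures, and we must decide from the pairwise distances whether the mixtures have the same shape. In experiments with four and five points, the Kolmogorov-Smirnov (KS) test performed poorly. Two obstacles were pointed out in [1]: the distances are dependent, and dissimilar shapes can have similar bags.

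In this paper, we solve this problem for large random point-sets, at the level of the error exponent. The table gives minus the logarithm of the false match probability of a typical point-set, for a smooth landmark density. Here "optimal" means $(da-1+o(1))\,n\log n$, which no test can exceed.

| Noise $\sigma=n^{-a}$ | KS test | Histogram test | Local test |
|---|---|---|---|
| $1<a\le2$ | optimal | optimal | optimal |
| $1/2<a<1$ | $n^{2a-1+o(1)}$ | $n^{a+o(1)}$ | optimal |

Thus, in the first range, comparing two sorted lists has the same exponent as the likelihood ratio test over all labelings and rigid motions. This breaks down at $\sigma=1/n$, well before the noise reaches the spacing $n^{-1/d}$ of the landmarks.

The closest statistical work gives limit laws and tests for distance distributions when the points are sampled from fixed populations [5, 6]. Here the two objects come from the same population, and we need probabilities as small as $n^{-cn}$. Reconstruction from noisy unlabeled distances is studied in [7, 8]. The recovery of the labeling between two point-sets known to match is studied in [9, 10]. Local distance distributions are a known shape descriptor [10, 11]. To our knowledge, none of these works determines a false match exponent. Our main argument uses a centered version of the sum function of crystallography [12], but only inside the proof.

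## 2. THE TESTING PROBLEM

Fix $d\ge2$, $a>0$, $\kappa>0$, and a bounded density $f$ on $\mathbb R^d$ supported in the unit ball. Put $\sigma=n^{-a}$. A random mixture has i.i.d. components $(\mu_i,\Sigma_i)$, $i=1,\dots,n$. The mean $\mu_i$ has density $f$. The covariance $\Sigma_i$ is independent of $\mu_i$ and satisfies $\kappa\sigma^2I\preceq\Sigma_i\preceq\sigma^2I$.

Given the mixture, draw $x_i$ and $x_i'$ independently from $N(\mu_i,\Sigma_i)$. Then $P=(x_i)$ and $P'=(x_i')$ are two measurements of one object. An independent copy $Q$ of $P$ is a measurement of an unrelated object.

A *test* accepts or rejects a pair of point-sets. Its answer must be unchanged when either set is relabeled or moved rigidly. It is *valid* if it accepts $(P,P')$ with high probability (w.h.p.), i.e. with probability tending to one. Its *exponent* at $P$ is
$$\mathcal E(P)=-\log\Pr\big(\text{the test accepts }(P,Q)\mid P\big).$$
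So $P$ can be compared with about $e^{\mathcal E(P)}$ unrelated objects before a false match occurs.

Let $N_P(t)$ be the number of pairwise distances of $P$ that are at most $t$. Divide $[0,\infty)$ into bins of width $h$, and let $e(x,y)$ be the unit coordinate vector of the bin containing $|x-y|$. The histogram and the local histograms of $P$ are
$$H_P=\sum_{i<j}e(x_i,x_j),\qquad R_i(P)=\sum_{j\ne i}e(x_i,x_j).$$
For a small fixed $\varepsilon>0$, we consider three tests. The last two use $h=\sigma n^{2\varepsilon}$ and the Euclidean norm.

- The **KS test** accepts if $K(P,Q):=\sup_t|N_P(t)-N_Q(t)|\le n^{\varepsilon}(n^{3/2}\sigma+n\sqrt\sigma)$.
- The **histogram test** accepts if $\|H_P-H_Q\|^2\le n^{2-\varepsilon}$.
- The **local test** accepts if $\min_{\pi\in S_n}\sum_i\|R_i(P)-R_{\pi(i)}(Q)\|^2\le n^{2-\varepsilon}$. This is a linear assignment problem.

The tests use $\sigma$, but not $f$ or the individual covariances. Letting $\varepsilon\to0$ slowly in the theorems below gives the table.

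In the proofs, we condition all the noise vectors to have length at most $\sigma\log n$. This changes the law of $(P,P')$ by $o(1)$ in total variation, and the pairs $(x_i,x_i')$ remain i.i.d. Our lower bounds on $\mathcal E$ hold for any law of $Q$. In the upper bounds, conditioning $Q$ costs only a factor $1-o(1)$ in probability.

All points now lie in the open ball $B$ of radius 2, so only $M=\lceil4/h\rceil$ bins matter. We write $\nu$ for the law of $x_i$ and $g$ for its density. Since $g$ is an average of translates of $f$, it inherits all bounds on $f$ and its derivatives. Constants $C,c$ do not depend on $n$.

We first bound what any test can do. The argument is the usual change of measure behind identification capacity [13].

**Theorem 1.** *If $a>1/d$, every valid test satisfies $\mathcal E(P)\le(da-1+o(1))\,n\log n$ w.h.p.*

*Proof.* Let $J$ be the joint density of $(x_1,x_1')$, and put $\ell(x,x')=J(x,x')/(g(x)g(x'))$. Given $x_1'$, the density of $x_1$ is at most $C\sigma^{-d}$. Hence
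$$E\,\ell(x_1,x_1')\le C\sigma^{-d}\iint\frac{J(x,x')}{g(x)}\,dx'dx\le C\sigma^{-d},$$
while $E\,\ell(x_i,x_j')=1$ for $i\ne j$.

Relabel $P'$ at random. The likelihood ratio of $(P,P')$ with respect to $(P,Q)$ is then
$$L=\frac1{n!}\sum_\pi\prod_i\ell(x_i,x'_{\pi(i)})\le\frac1{n!}\prod_i\sum_j\ell(x_i,x_j')\le\frac1{n!}\Big(\frac1n\sum_{i,j}\ell(x_i,x_j')\Big)^n.$$
Since $n\le\sigma^{-d}$, Markov's inequality gives $L\le\Lambda:=(\sigma^{-d}\log n)^n/n!$ w.h.p.

The probability that $(P,P')$ is accepted, $L\le\Lambda$ and $e^{-\mathcal E(P)}\le1/(n\Lambda)$ is at most $\Lambda/(n\Lambda)=1/n$. Thus $\mathcal E(P)\le\log(n\Lambda)$ w.h.p. ∎

## 3. THE CASE OF IDENTICAL SHAPES

In this section, we account for the dependence between the distances and show that the tests are valid.

Write $X\prec\beta$ if $\|X\|_{L^p}\le C_{p,\delta}\,n^\delta\beta$ for all fixed $p\ge1$ and $\delta>0$, uniformly in any auxiliary point or index. Then $|X|\le n^\delta\beta$ outside an event of probability $O(n^{-D})$, for every $D$. The relation is preserved by averages, and by maxima of polynomially many variables. We use three standard facts, often conditionally.

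- **(F1)** Let $\xi_i\prec\beta$ be at most $n$ independent variables. If they are centered and the sum of their variances is $\prec V$, then $\sum\xi_i\prec\sqrt V+\beta$. If they are nonnegative and the sum of their means is $\prec\lambda$, then $\sum\xi_i\prec\lambda+\beta$. These are Rosenthal's inequalities [14].
- **(F2)** A sum of $k$ independent centered vectors of norm at most $\beta$ in a Hilbert space has norm $\prec\beta\sqrt k$.
- **(F3)** Independent centered $p\times q$ matrices $S_j$ satisfy $E\|\sum S_j\|^2\le C\log^2(p+q)\sum E\|S_j\|^2$ in operator norm [15, Theorem I].

The next lemma is a weak form of known bounds for U-statistics [16]. We will reuse the decoupling step of its proof [14].

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\psi$ be bounded by a constant and centered in each variable. Suppose $E\psi(z,Z_1)^2\le v$ and $E\psi(Z_1,z)^2\le v$ for all $z$. Then, for any index sets $I_1,I_2$,*
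$$\sum_{i\in I_1,\ j\in I_2,\ i\ne j}\psi(Z_i,Z_j)\prec n\sqrt v+1.$$

*Proof.* Let $S$ be a uniformly random set of indices. The sum is 4 times the average over $S$ of its part with $i\in S$, $j\notin S$. So fix $S$ and put $\xi_i=\sum_{j\in I_2\setminus S}\psi(Z_i,Z_j)$.

Conditioning on $Z_i$ and using (F1), we get $\xi_i\prec\sqrt{nv}+1$. Given the $Z_j$ with $j\notin S$, the $\xi_i$ are independent and centered. Their variance is $\|\sum_j\psi(\cdot,Z_j)\|_{L^2}^2$, which is $\prec nv$ by (F2). Apply (F1) again. ∎

For a symmetric kernel $\psi$, put $\bar\psi(z)=E\psi(z,Z_1)$ and $\psi^\circ(z,z')=\psi(z,z')-\bar\psi(z)-\bar\psi(z')+E\psi$. Hoeffding's decomposition is
$$\sum_{i<j}\big(\psi(Z_i,Z_j)-E\psi\big)=(n-1)\sum_i\big(\bar\psi(Z_i)-E\psi\big)+\sum_{i<j}\psi^\circ(Z_i,Z_j).\tag{1}$$
The terms on the right are orthogonal. For the kernel $e$, we write $\bar e$, $e^\circ$ and $m=E\,e(x_1,x_2)$.

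Let $X\sim\nu$ and $x,u\in B$, and let $I$ be an interval. Since $g$ is bounded,
$$\Pr(|x-X|\in I)\le C|I|,\qquad \Pr\big(e(x,X)=e(u,X)\big)\le\frac{Ch}{|x-u|}.\tag{2}$$
Indeed, the second event puts $X$ in the slab $\big||x-X|^2-|u-X|^2\big|\le8h$. By the first bound, all entries of $\bar e(x)$ and $m$ are $O(h)$, and
$$E\langle w,e(x,X)\rangle^2\le Ch\|w\|^2\quad\text{for every vector }w.\tag{3}$$

For $|I|\le1/n$, apply (1) to the indicator of $|x-y|\in I$. The first sum contributes $\prec n^{3/2}|I|\le n\sqrt{|I|}$, so Lemma 1 gives
$$\#\{\text{distances in }I\}-E\,\#\{\text{distances in }I\}\prec n\sqrt{|I|}+1.\tag{4}$$
This holds for the distances among any fixed subset of the points. In particular, each cell of the grid $n^{-2}\mathbb Z$ contains $\prec1$ distances.

**Lemma 2.** *The KS test is valid for $a\le2$. For small $\varepsilon$, the histogram and local tests are valid if $a\ge1$, and also if $a>1/3$ and $f$ is Lipschitz.*

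*Proof.* Use (1) with $Z_i=(x_i,x_i')$ and
$$\psi(Z_1,Z_2)=\mathbf 1\{|x_1-x_2|\le t\}-\mathbf 1\{|x_1'-x_2'|\le t\}.$$
This kernel has mean zero. It vanishes unless $|x_1-x_2|$ is within $4\sigma\log n$ of $t$. Thus $|\bar\psi|\le C\sigma\log n$, and Lemma 1 applies to $\psi^\circ$ with $v=C\sigma\log n$. Taking the maximum over $t\in n^{-2}\mathbb Z\cap[0,4]$ and using (4) between grid points, we obtain
$$K(P,P')\prec n^{3/2}\sigma+n\sqrt\sigma+1.$$
The last term can be dropped when $a\le2$.

Next, $e(x_1,x_2)\ne e(x_1',x_2')$ has probability at most $C\sigma\log n/h$. By orthogonality, both $\|H_P-H_{P'}\|^2$ and $\sum_i\|R_i(P)-R_i(P')\|^2$ have mean at most
$$Cn^2\frac{\sigma\log n}{h}+Cn^3E\|\bar e(x_1)-\bar e(x_1')\|^2.$$
The entries of $\bar e(x)-\bar e(x')$ are $O(|x-x'|)$ by (2). If $f$ is Lipschitz, they are $O(h|x-x'|)$, being integrals of $g(x+\cdot)-g(x'+\cdot)$ over shells of volume $O(h)$.

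Up to a factor $C\log^2n$, the second term is therefore at most $n^3\sigma^2/h$ in general, and at most $n^3\sigma^2h$ in the Lipschitz case. Under either hypothesis the total is $O(n^{2-2\varepsilon}\log^2n)$, and Markov's inequality applies. ∎

## 4. AN OPTIMAL TEST FOR DISTANCE SAMPLES

We now prove our main result. It requires no smoothness, so it covers landmarks that are uniform in a square.

**Theorem 2.** *Let $f$ be bounded and $\varepsilon$ sufficiently small. The KS test for $1<a\le2$, and the histogram test for all $a>1$, are valid and satisfy*
$$\mathcal E(P)\ge(da-1-5d\varepsilon)\,n\log n\quad\text{w.h.p.}$$

Dissimilar shapes with similar bags are therefore too rare to affect the exponent.

We do not try to describe all point-sets whose bag is close to that of $P$. Instead, we fix the other point-set and count only typical $P$. Suppose that $P\in\mathcal T$ w.h.p., and that for every fixed point-set $Q_0$,
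$$\Pr\big(P\in\mathcal T\text{ and the test accepts }(P,Q_0)\big)\le q.$$
Then $E[\mathbf 1_{\mathcal T}(P)\,e^{-\mathcal E(P)}]\le q$ by Fubini's theorem, whatever the law of $Q$. Hence
$$\mathcal E(P)\ge\log(1/q)-\log n\quad\text{w.h.p.}\tag{5}$$

Let $h=n^{-b}$ with $b>0$ fixed. We call the first $k$ points of $P$ *anchors*, and put
$$\varphi(x)=\sum_{j\le k}\big(e(x,x_j)-\bar e(x)\big).$$
Let $\Phi$ be the matrix with rows $\varphi(x_i)$, $i>k$. Then
$$E\|\Phi\|^2\le n^{o(1)}\,k\,(1+nh).\tag{6}$$
To see this, let $A_j$ be the matrix with rows $e(x_i,x_j)$, $i>k$. Its columns have disjoint supports, so $\|A_j\|^2$ is its largest column sum. This is $\prec1+nh$ by (F1). Given the points that are not anchors, $\Phi$ is the sum of the independent matrices $A_j$ minus their means. Now (6) follows from (F3).

**Proposition 1.** *Fix $b>1$ and $\gamma,\eta>0$. There is a set $\mathcal T$ containing $P$ w.h.p. such that, for large $n$ and every vector $F$,*
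$$\Pr\big(P\in\mathcal T,\ \|H_P-F\|^2\le n^{2-\gamma}\big)\le\exp\big(-(db-1-\eta)\,n\log n\big).$$

*Proof.* Choose $0<\delta<\min(\gamma,b-1,1)/4$ with $d\delta<\eta$. Put $k=\lfloor n^{1-\delta}\rfloor$ and $\rho=hn^\delta$. Define the *score* of a location $x\in B$ by
$$s_P(x)=\langle H_P-EH_P,\ \varphi(x)\rangle.$$
We show that high scores locate the points of $P$, and that most scores are insensitive to the allowed change in $H_P$.

*Step 1: expansion of the score.* Let $T(x)$ count the pairs $(j,u)$ with $j\le k$, $u\ne j$ and $e(x_u,x_j)=e(x,x_j)$. We claim that, for fixed $x$,
$$s_P(x)-T(x)\prec kn^{-\delta}.\tag{7}$$
The score is the sum of the terms $\langle e(x_u,x_v)-m,\ e(x,x_j)-\bar e(x)\rangle$ over $u<v$ and $j\le k$. The terms with $j\in\{u,v\}$ add up to $T(x)+O(knh)$, since the entries of $m$ and $\bar e(x)$ are $O(h)$.

The other terms add up to 8 times the average, over a uniformly random index set $S$, of
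$$\sum_{j\in S,\ j\le k}\langle W_S,\ e(x,x_j)-\bar e(x)\rangle.$$
Here $W_S$ is the centered histogram of the points outside $S$. Given those points, the summands are independent, centered, and bounded by $2\|W_S\|_\infty$. By (4) and (F1), their sum is $\prec\sqrt k\,(n\sqrt h+1)$. Both this quantity and $knh$ are $O(kn^{-\delta})$, which proves (7).

*Step 2: few locations have a high score.* Let $T_\rho(x)$ count only those pairs in $T(x)$ for which $|x_u-x|>\rho$. It is 4 times the average over $S$ of $\sum_{j\in S,\,j\le k}c_j$, where $c_j$ counts such pairs $(j,u)$ with $u\notin S$.

Given $x_j$, the variable $c_j$ is binomial with mean $O(nh)$, so $c_j\prec1$. Given instead the points outside $S$, the $c_j$ are independent. By (2), each has mean at most
$$\sum_{u\notin S}\frac{Ch}{|x_u-x|}\,\mathbf 1\{|x_u-x|>\rho\}.$$
The terms of this sum are at most $Cn^{-\delta}$. Its expectation is $O(nh)$ because $d\ge2$. So the sum is $\prec n^{-\delta}$ by (F1), and a second use of (F1) gives $T_\rho(x)\prec kn^{-\delta}$.

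Together with (7), this shows that for every $D$,
$$\Pr\big(s_P(x)>k/4,\ \operatorname{dist}(x,P)>\rho\big)=O(n^{-D}).$$
We integrate over $x$ and add the $n$ balls of radius $\rho$ around the points. W.h.p.,
$$\nu\{x:s_P(x)>k/4\}\le Cn\rho^d.\tag{8}$$

*Step 3: the true points have a high score.* Fix $i>k$ and condition on $x_i$. Apply (7) to the other $n-1$ points, with $x=x_i$. Since $T\ge0$, the distances not involving $x_i$ contribute at least $-k/8$ to $s_P(x_i)$, outside an event of probability $O(n^{-D})$.

The distances involving $x_i$ contribute
$$\sum_{u\ne i}\sum_{j\le k}\langle e(x_i,x_u)-m,\ e(x_i,x_j)-\bar e(x_i)\rangle\ge k-O(knh).$$
Indeed, $\langle e(x_i,x_u),e(x_i,x_j)\rangle$ is nonnegative and equals 1 for $u=j$. Hence, w.h.p.,
$$s_P(x_i)\ge3k/4\quad\text{for all }i>k.\tag{9}$$

*Step 4: counting.* Let $\mathcal T$ be defined by (8), (9) and $\|\Phi\|^2\le kn^\delta$. The last condition holds w.h.p. by (6).

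Fix $F$ and the anchors. Call a point-set with these anchors *admissible* if it lies in $\mathcal T$ and its histogram is within $n^{1-\gamma/2}$ of $F$. If none is admissible, there is nothing to bound. Otherwise, fix an admissible $P_0$. Every admissible $P$ has the same function $\varphi$ as $P_0$, so
$$\sum_{i>k}\big(s_P(x_i)-s_{P_0}(x_i)\big)^2=\|\Phi(H_P-H_{P_0})\|^2\le4kn^{2+\delta-\gamma}.$$
At most $O(n^{1+2\delta-\gamma})=o(n)$ of these differences have size $k/2$ or more. By (9), all but $o(n)$ of the points $x_i$, $i>k$, lie in the fixed set $\{s_{P_0}>k/4\}$.

By (8) for $P_0$, this set has measure at most $Cn\rho^d$. The points are independent, so the conditional probability that $P$ is admissible is at most
$$2^n(Cn\rho^d)^{n-o(n)}=\exp\big(-(db-d\delta-1-o(1))\,n\log n\big).$$
This bound is uniform in $F$ and in the anchors. ∎

*Proof of Theorem 2.* Validity is Lemma 2. For the histogram test, use (5) and Proposition 1 with $b=a-2\varepsilon$ and $\gamma=\eta=\varepsilon$.

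For the KS test, each entry of $H_P-H_Q$ is at most $2K(P,Q)$ in absolute value. So, on the first $M$ bins and for any bin width $h\le1$,
$$\|H_P-H_Q\|^2\le CK(P,Q)^2/h.\tag{10}$$
When $a>1$, acceptance gives $K\le2n^{1+\varepsilon}\sqrt\sigma$. With $b=a-4\varepsilon>1$, the right side of (10) is then at most $n^{2-\varepsilon}$. Proposition 1 and (5) apply again. ∎

## 5. THE CASE OF LARGER NOISE

The restriction $a>1$ in Theorem 2 reflects a real transition. We now find the order of the exponent on its other side.

**Theorem 3.** *Let $f\in C^\infty(\mathbb R^d)$, let $1/2<a<1$, and let $\varepsilon$ be sufficiently small. The following bounds hold w.h.p.*

1. *The KS test is valid and has $\mathcal E(P)\ge n^{2a-1-5\varepsilon}$. Every valid test of the form $K\le\tau_n$ has $\mathcal E(P)\le n^{2a-1+o(1)}$.*
2. *The histogram test is valid and has $\mathcal E(P)\ge n^{a-3\varepsilon}$. Every valid test that depends only on the two histograms, with bin width at least $\sigma$, has $\mathcal E(P)\le n^{a+o(1)}$.*

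Smoothness enters through the function
$$G(x,t)=\Pr(|x-X|\le t)=t^d\int_{|y|\le1}g(x+ty)\,dy.$$
Each of its derivatives is bounded for $0\le t\le5$, uniformly in $x$ and $n$. Fix $\delta,D>0$. By Jackson's approximation theorem, for large $n$, every $G(x,\cdot)$ is uniformly within $n^{-D}$ of a polynomial of degree at most $n^\delta$.

**Proposition 2.** *Let $f\in C^\infty(\mathbb R^d)$, and fix $0<b<1$ and $\gamma,\eta>0$. There is a set $\mathcal T$ containing $P$ w.h.p. such that, for large $n$ and every $F$,*
$$\Pr\big(P\in\mathcal T,\ \|H_P-F\|^2\le n^{2-\gamma}\big)\le\exp(-n^{b-\eta}).$$

*Proof.* The entries of $\bar e(x)$ are increments of $G(x,\cdot)$. So there is a subspace $V\subset\mathbb R^M$ of dimension at most $n^{b/2}$ that is within $n^{-2}$ of every $\bar e(x)$, and hence of $m$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. Take $k=\lfloor n/2\rfloor$ and put
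$$U=\sum_{i<j}e^\circ(x_i,x_j),\qquad Z=\sum_{j\le k<i}e^\circ(x_i,x_j).$$
Then $\|\Pi H_P-\Pi U\|=O(1)$. By orthogonality, $E\|U\|^2$ and $E\|Z\|^2$ are $O(n^2)$.

We claim that $\langle\Pi U,Z\rangle=(1/4+o(1))n^2$ w.h.p. Expand it into terms $\langle\Pi e^\circ_\alpha,e^\circ_\beta\rangle$, where $\alpha$ and $\beta$ are pairs of indices. By (3),
$$E\|\Pi e^\circ_\alpha\|^2=1-O(h\dim V)+o(1)=1-o(1).$$
The terms with $\alpha=\beta$ therefore have total mean $(1/4+o(1))n^2$. Their sum has variance $O(n^3)$, since they are bounded and disjoint pairs are independent.

Each term with $\alpha\ne\beta$ has second moment $O(h)$, again by (3). The product of two such terms has mean zero if some index occurs in only one of the four pairs involved. This leaves $O(n^4)$ products. So the sum of these terms has second moment $O(n^4h)=o(n^4)$, and the claim follows.

Choose $0<\delta<\min(\gamma,\eta)/4$. Define $\mathcal T$ by the conditions
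$$\|U\|,\|Z\|\le n^{1+\delta},\qquad\langle\Pi H_P,Z\rangle\ge n^2/5,\qquad\|\Phi\|^2+E(\|\Phi\|^2\mid\text{anchors})\le n^{2+\delta}h.$$
They hold w.h.p., the last by (6). Put $w=\Pi F$. On the event in the statement, $\|w\|\le2n^{1+\delta}$ and $\langle w,Z\rangle\ge n^2/6$.

Now condition on the anchors. We have $\langle w,Z\rangle=\sum_{i>k}\xi_i$, where the variables $\xi_i=\langle w,\varphi(x_i)-E\varphi(x_i)\rangle$ are independent and centered. On the same event,
$$\sum_i(\xi_i^2+E\xi_i^2)\le C\big(\|\Phi\|^2+E\|\Phi\|^2\big)\|w\|^2\le Cn^{4+3\delta}h=:V_0.$$
We finish with a self-normalized bound, as in [17]. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives
$$E\exp\big(\theta\xi_i-\theta^2(\xi_i^2+E\xi_i^2)/2\big)\le1.$$
Multiply over $i$ and take $\theta=n^2/(6V_0)$. By Markov's inequality, the event has probability at most $\exp(-n^4/(72V_0))=\exp(-cn^{b-3\delta})$. ∎

*Proof of Theorem 3.* Validity is Lemma 2. The lower bounds follow from (5) and Proposition 2 with $\gamma=\varepsilon$ and $\eta=\varepsilon/2$. For the histogram test, take $b=a-2\varepsilon$. For the KS test, acceptance gives $K\le2n^{3/2+\varepsilon}\sigma$, so take $b=2a-1-4\varepsilon$ and use (10).

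Both upper bounds use the following observation. If a random variable has at most $\mathcal N$ values, then w.h.p. it takes a value of probability at least $1/(n\mathcal N)$.

With bin width at least $\sigma$, there are at most $\mathcal N=n^{C/\sigma}$ histograms. W.h.p., a valid test accepts $(P,P')$, and hence every $Q$ with $H_Q=H_{P'}$. So $\mathcal E(P)\le\log(n\mathcal N)$, which proves part 2.

Next we show that, for any threshold $\tau\ge\sqrt n$, the test $K\le\tau$ satisfies
$$\mathcal E(P)\le n^{o(1)}(1+n^2/\tau^2)\quad\text{w.h.p.}\tag{11}$$
Fix $0<\delta<1/2$. By (1), $N_P(t)=\Gamma(t)+Y(t)$, where
$$\Gamma(t)=(n-1)\sum_iG(x_i,t)-\binom n2EG(X,t)$$
and $Y(t)$ is the last sum in (1). On $[0,4]$, the function $\Gamma$ is within 1 of a polynomial of degree at most $n^\delta$ and size $O(n^2)$. Such polynomials are covered by $\exp(Cn^\delta\log n)$ balls of radius 1 in the uniform norm.

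Put $\lambda=n^{-2\delta}\min(1,\tau^2/n^2)$. By Lemma 1, the increments of $Y$ between points of $n^{-2}\mathbb Z$ at distance at most $\lambda$ are $\prec n\sqrt\lambda+1\le2\tau n^{-\delta}$. Within one grid cell, $N_P$ and $\Gamma$ vary by $\prec1$. So w.h.p. $Y$ is within $\tau/8$ of a step function with $O(1/\lambda)$ prescribed steps and integer values of size $O(n^2)$.

A set containing $P$ w.h.p. can thus be divided into $\exp(C(n^\delta+1/\lambda)\log n)$ classes, with $K\le\tau$ within each class. The observation, applied to the class of $P$, gives (11), since $\delta$ is arbitrary.

It remains to bound a valid threshold from below. The density $f$ has a nonzero gradient somewhere in $\{f>0\}$. So we can fix a small $t>0$ such that $E|\nabla_xG(\mu_1,t)|^2\ge c$ for large $n$. By Taylor's formula at $\mu_i$, the i.i.d. centered variables $G(x_i,t)-G(x_i',t)$ have variance at least $c\sigma^2$. They are bounded by $C\sigma\log n$, so the central limit theorem applies to their sum.

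By the proof of Lemma 2, $N_P(t)-N_{P'}(t)$ equals $n-1$ times this sum, plus a term that is $\prec n\sqrt\sigma$. For $a<1$, the latter is negligible compared with $n^{3/2}\sigma$. Hence every valid threshold satisfies $\tau_n\ge n^{3/2-o(1)}\sigma$, and (11) completes part 1. ∎

The proof of (11) works for every $a>0$. Treating the distances as independent samples leads to a threshold $\tau$ of order $n$. For smooth $f$, the textbook KS test therefore has exponent only $n^{o(1)}$, even in the range where the corrected threshold is optimal.

## 6. AN OPTIMAL TEST FOR LARGER NOISE

The loss in Theorem 3 can be avoided by recording which distances share an endpoint. In dimensions two and three, the next theorem covers every $a>1/d$. This is the whole range in which the noise is polynomially smaller than the spacing of the landmarks.

**Theorem 4.** *Let $f$ be Lipschitz on $\mathbb R^d$, let $a>\max(1/d,1/3)$, and let $\varepsilon$ be sufficiently small. Then the local test is valid and satisfies*
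$$\mathcal E(P)\ge(da-1-3d\varepsilon)\,n\log n\quad\text{w.h.p.}$$

*Proof.* Validity is Lemma 2. Put $b=a-2\varepsilon$ and choose $0<\delta<\min(\varepsilon,b,1)/8$. As before, let $k=\lfloor n^{1-\delta}\rfloor$ and $\rho=hn^\delta$. For $i>k$, put
$$r_i(x)=R_i(P)-(n-1)\bar e(x),$$
and define a set of candidate positions for the $i$-th point:
$$L_i(P)=\{x\in B:\ \|r_i(x)\|\le n^{1/2+\delta},\ \ \langle r_i(x),\varphi(x)\rangle\ge k/2\}.$$

Condition on $x_i$ and fix $x$, possibly equal to $x_i$. Then
$$\langle r_i(x_i),\varphi(x)\rangle=\sum_{u\ne i}\sum_{j\le k}\langle e(x_i,x_u)-\bar e(x_i),\ e(x,x_j)-\bar e(x)\rangle.$$
By (3) and Lemma 1, the terms with $u\ne j$ contribute $\prec n\sqrt h+1=O(kn^{-\delta})$. The terms with $u=j$ contribute
$$\#\{j\le k:\ e(x_i,x_j)=e(x,x_j)\}+O(kh).$$
This count equals $k$ if $x=x_i$. If $|x-x_i|>\rho$, it is $\prec kn^{-\delta}$ by (2) and (F1).

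Taking $x=x_i$ and using (F2), we find that w.h.p., for all $i>k$,
$$\langle r_i(x_i),\varphi(x_i)\rangle\ge\tfrac34k,\qquad\|r_i(x_i)\|\le\tfrac12n^{1/2+\delta},\qquad\|\varphi(x_i)\|\le\sqrt n.\tag{12}$$

Now let $|x-x_i|>\rho$. The vector $w=r_i(x)-r_i(x_i)$ depends only on $x$ and $x_i$. If (12) holds and $x\in L_i(P)$, then $\|w\|\le2n^{1/2+\delta}$. For such a vector, (3) and (F1) give
$$\langle w,\varphi(x)\rangle\prec(\sqrt{kh}+1)\,n^{1/2+\delta}=O(kn^{-\delta}).$$
Hence $\langle r_i(x),\varphi(x)\rangle\prec kn^{-\delta}$. So the probability that (12) holds and $x\in L_i(P)$ is $O(n^{-D})$ for every $D$. Integrating over $x$, we get, w.h.p.,
$$\nu(L_i(P))\le C\rho^d\quad\text{for all }i>k.\tag{13}$$

Let $\mathcal T$ be defined by (12) and (13). Fix a point-set $Q_0$, a permutation $\pi$, and the anchors. Call a point-set with these anchors admissible if it lies in $\mathcal T$ and passes the local test against $Q_0$ with the permutation $\pi$. Fix an admissible $P_0$, if there is one. Every admissible $P$ satisfies
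$$\sum_i\|R_i(P)-R_i(P_0)\|^2\le4n^{2-\varepsilon}.$$
So $\|R_i(P)-R_i(P_0)\|\le n^{1/2-\varepsilon/4}$ for all but $o(n)$ indices.

For each such $i>k$, (12) and the Cauchy-Schwarz inequality give $x_i\in L_i(P_0)$, because $n^{1-\varepsilon/4}=o(k)$. By (13), the conditional probability that $P$ is admissible is at most $2^n(C\rho^d)^{n-o(n)}$. Summing over the $n!$ permutations, we may apply (5) with
$$q=\exp\big(-(db-d\delta-1-o(1))\,n\log n\big).$$
Since $\delta<\varepsilon$, this proves the theorem. ∎

## 7. CONCLUSION

We have determined how reliably noisy pairwise distances identify a large random point-set. For noise $\sigma=n^{-a}$ with $1<a\le2$, the KS statistic needs only a new threshold to attain the best exponent of any test. For $1/2<a<1$ and smooth densities, no threshold achieves this, and neither does any test based on histograms with bins at least as wide as the noise. Local histograms remain optimal in that range.

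The results are asymptotic, so they do not conflict with the small experiments of [1]. They concern typical point-sets, with a known noise level and no missing or spurious landmarks. We have not treated the two global tests at $a=1$, or the KS test for $a>2$.
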